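# On the attainable pairs of ranking vectors in the pairwise comparison method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method and the geometric mean method may assign different priorities to an inconsistent pairwise comparison matrix. This work asks which pairs of priority vectors they can return when the order $n$ and the principal eigenvalue $\lambda$, and hence Saaty's index, are prescribed. The entries may be any positive reciprocal numbers. To each pair we attach the value $L$ of a convex program. The condition $\lambda\ge L$ is necessary. For $n\ge5$ the condition $\lambda\ge L(1+L-n)^{K/n}$ is sufficient, where $K$ is an absolute constant. As a result, one explicit compatibility index determines the least possible $\log(\lambda/n)$ up to an absolute factor. For every $n\ge4$ and $\lambda>n$ we also show that the largest ratio discrepancy between the methods is attained by a consistent matrix with only one triad altered. This gives the exact worst-case Manhattan and Tchebyshev distances and the exact margin that excludes a rank reversal.

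**Keywords:** pairwise comparisons, AHP, eigenvalue method, geometric mean method, inconsistency index, inverse problem

## 1. Introduction

Since Saaty introduced the Analytic Hierarchy Process (AHP) [15], pairwise comparisons have usually been processed in two steps. The principal eigenvalue of the comparison matrix decides whether the judgments are consistent enough, and the principal eigenvector supplies the priorities. This eigenvalue method (EVM) soon found a rival in the geometric mean method (GMM) of Crawford and Williams [2]. It has been asked ever since how much the choice between them matters for a matrix that passes Saaty's test.

Much of the evidence is statistical. Genest and Rivest [6] studied the methods under small random errors, while Herman and Koczkodaj [7] and Csató [3] compared them by simulation. On the ordinal side, Tran [17] proved that for $n\ge4$ the methods can return any two orders of the alternatives. Furtado and Johnson [5] obtained a similar result for the right and inverse left eigenvectors. These two theorems do not address the size of the disagreement.

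The closest predecessor of this work is the paper of Kułakowski, Mazurek and Strada [10], continued in [13]. They proved that corresponding priority ratios differ by a factor of at most $(1-\mathit{KI})^{-2}$, where $\mathit{KI}$ is Koczkodaj's index [8], and they asked for better estimates. Their simulations suggest that Saaty's index also confines the disagreement to a definite region, but their theorems do not involve that index.

Here we study the whole region. Given two priority vectors, we ask for which values of Saaty's index there is a matrix whose EVM vector is the first and whose GMM vector is the second. This is a nonconvex problem. We prove that for $n\ge5$ a convex program nearly solves it, at all levels of inconsistency (Theorem 5). For $n\ge4$ we then find the form of a matrix on which the two methods disagree most (Theorem 11). No measurement scale is imposed on the entries in these results.

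Section 2 collects the necessary notions. Section 3 contains the theorems and their proofs. Section 4 gives an example on Saaty's scale, and Section 5 summarizes the results.

## 2. Preliminaries

### 2.1. PC matrices and priority deriving methods

A *PC matrix* is a positive $n\times n$ matrix $C=[c_{ij}]$ with $c_{ij}c_{ji}=1$. A *priority vector* is a positive vector whose entries sum to 1. EVM returns the priority vector $w_{ev}$ satisfying $Cw_{ev}=\lambda_{max}w_{ev}$. GMM returns the priority vector $w_{gm}$ whose $i$-th entry is proportional to $(\prod_jc_{ij})^{1/n}$.

### 2.2. Inconsistency

The matrix $C$ is *consistent* if $c_{ij}c_{jk}=c_{ik}$ for all $i,j,k$. Always $\lambda_{max}\ge n$, with equality exactly for consistent matrices [15]. Saaty's index is
$$\mathit{CI}=\frac{\lambda_{max}-n}{n-1}.$$
For a fixed $n$, prescribing $\mathit{CI}$ is the same as prescribing $\lambda_{max}$.

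**Definition 1.** A pair $(u,v)$ of priority vectors is *attainable at* $\lambda$ if some PC matrix has $w_{ev}=u$, $w_{gm}=v$ and $\lambda_{max}=\lambda$.

### 2.3. Comparing ranking vectors

The Manhattan and Tchebyshev distances are $\mathit{MD}(u,v)=\sum_i|u_i-v_i|$ and $\mathit{ChD}(u,v)=\max_i|u_i-v_i|$. Following [10], put
$$\beta_{ij}=\frac{u_i}{u_j}\cdot\frac{v_j}{v_i},\qquad \mathit{comp}(u,v)=\frac1{n^2}\sum_{i,j}\beta_{ij},\qquad \mathit{compmax}(u,v)=\max_{i,j}\beta_{ij}.$$
We will need an index lying between these two.

**Definition 2.** The *column compatibility index* is
$$\mathit{compcol}(u,v)=\max_j\frac1n\sum_i\beta_{ij}=\frac{\frac1n\sum_i u_i/v_i}{\min_i u_i/v_i}.$$

The difference between $u$ and $v$ will be recorded by the vector $g$ with entries
$$g_i=\log\frac{v_i}{u_i}-\frac1n\sum_k\log\frac{v_k}{u_k}.$$
Thus $\sum_ig_i=0$ and $\beta_{ij}=e^{g_j-g_i}$.

### 2.4. An existence theorem

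We use the Poincaré–Miranda theorem [11] in the following form. Let $F:[\alpha,\omega]^n\to\mathbb R^n$ be continuous. Suppose that, for every $i$, $F_i(t)\le0$ whenever $t_i=\alpha$ and $F_i(t)\ge0$ whenever $t_i=\omega$. Then $F$ has a zero.

## 3. Which pairs of rankings can EVM and GMM produce?

### 3.1. A convex criterion

Let $\mathcal A(g)$ be the affine space of real skew-symmetric matrices $A=[a_{ij}]$ with $\sum_ja_{ij}=ng_i$ for all $i$. It contains the matrix $[g_i-g_j]$. Write
$$r_i(A)=\sum_je^{a_{ij}}.$$
The first step is the familiar rescaling to constant row sums (see, for example, [4]).

**Lemma 3.** *The pair $(u,v)$ is attainable at $\lambda$ if and only if some $A\in\mathcal A(g)$ satisfies $r_1(A)=\dots=r_n(A)=\lambda$.*

*Proof.* Every PC matrix can be written as $c_{ij}=e^{a_{ij}}u_i/u_j$ with $A$ skew-symmetric. The equation $Cu=\lambda u$ says that all $r_i(A)$ equal $\lambda$, and a positive eigenvector is necessarily the principal one. The $i$-th GMM weight is proportional to $u_i\exp(\frac1n\sum_ja_{ij})$. The entries of $A$ sum to zero, so $w_{gm}=v$ exactly when $A\in\mathcal A(g)$. ∎

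In particular, attainability depends on $(u,v)$ only through $g$. Relaxing the equations to inequalities leads to the convex program
$$L=L(u,v)=\min_{A\in\mathcal A(g)}\ \max_i r_i(A).\tag{1}$$
The minimum exists because $|a_{ij}|\le\log\max_kr_k(A)$. It is a convex function of $g$.

**Lemma 4.** *Let $A\in\mathcal A(g)$ satisfy $r_i(A)\le M$ for all $i$. Then*
$$\sum_ir_i(A)\ge n^2,\qquad \sum_{j\ne i}e^{a_{ji}}\le(n-1)(M-n+1)\quad\text{for every }i.\tag{2}$$
*Moreover,*
$$e^{\max_ig_i}\le \frac Ln,\qquad \sqrt{\mathit{compcol}(u,v)}\le\frac Ln\le\mathit{compcol}(u,v).\tag{3}$$

*Proof.* Since $x+1/x\ge2$, the entries of a PC matrix of order $m$ sum to at least $m^2$. Applying this to $[e^{a_{jk}}]$, and to its submatrix without row and column $i$, gives (2).

Now let $A$ be a minimizer in (1). The inequality of arithmetic and geometric means gives $e^{g_i}\le r_i(A)/n\le L/n$ and $e^{-g_i}\le\frac1n\sum_je^{a_{ji}}$. Averaging the latter gives $\frac1n\sum_ie^{-g_i}\le L/n$. Hence
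$$\mathit{compcol}(u,v)=e^{\max_jg_j}\cdot\frac1n\sum_ie^{-g_i}\le(L/n)^2.$$
The last inequality in (3) follows by taking $A=[g_i-g_j]$ in (1). ∎

The main result says that little is lost in the relaxation.

**Theorem 5.** *There is an absolute constant $K$ such that the following holds for every $n\ge5$ and all priority vectors $u,v$, with $L=L(u,v)$.*

1. *The pair $(u,v)$ is not attainable at any $\lambda<L$.*
2. *It is attainable at every $\lambda\ge L^{n/(n-4)}$.*
3. *It is attainable at every $\lambda\ge L(1+L-n)^{K/n}$.*

Part 1 is immediate from Lemma 3. For the other parts we must make all $r_i(A)$ equal while keeping the row sums of $A$ fixed. We give each row one parameter and choose all the parameters at once by the Poincaré–Miranda theorem. Three constructions are needed, for large, moderate and small inconsistency.

### 3.2. Constructing the matrices

For a skew-symmetric matrix $T$ with row sums $d_i$, define
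$$\widehat T_{ij}=T_{ij}-\frac{d_i-d_j}{n}.$$
This matrix is skew-symmetric and has zero row sums, so adding it preserves $\mathcal A(g)$. In the next two proofs $A^0$ is a minimizer in (1) and $b_{ij}=e^{a^0_{ij}}$.

The first construction puts large entries along a cycle through all the alternatives, a device also used by Tran [17] for the ordinal problem.

**Lemma 6.** *If $n\ge5$ and $\lambda\ge L^{n/(n-4)}$, then $(u,v)$ is attainable at $\lambda$.*

*Proof.* Put $\Theta=\frac n2\log(\lambda/L)$ and read indices modulo $n$. For $\theta\in[0,\Theta]^n$ let $T_{i,i+1}=-T_{i+1,i}=\theta_i$, with all other entries zero, and let $A=A^0+\widehat T$. Here $d_i=\theta_i-\theta_{i-1}$, so $|\widehat T_{ij}-T_{ij}|\le2\Theta/n$.

If $\theta_i=0$, then row $i$ of $T$ has no positive entry, and $r_i(A)\le Le^{2\Theta/n}=\lambda$.

If $\theta_i=\Theta$, we use $b_{i,i+1}=1/b_{i+1,i}\ge1/L$ to get
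$$r_i(A)\ge L^{-1}e^{(1-2/n)\Theta}=\lambda\,(\lambda^{n-4}/L^n)^{1/2}\ge\lambda .$$
The Poincaré–Miranda theorem gives $\theta$ with $r_i(A)=\lambda$ for all $i$. ∎

Closer to consistency, one large entry per row disturbs the other rows too much. The increase must then be spread over a number of entries that depends on the row.

**Lemma 7.** *There is an absolute constant $K_1$ such that, for $n\ge5$, the pair $(u,v)$ is attainable at every $\lambda\ge L(2+L-n)^{K_1/n}$.*

*Proof.* Let $K_1\ge240$. By continuity there is $M\ge L$ such that
$$\lambda=Me^{h/n},\qquad\text{where } D=2+M-n\ge2,\quad h=K_1\log D.$$
If $h\ge20\log M$, then $\lambda\ge M^{1+20/n}\ge L^{n/(n-4)}$ and Lemma 6 applies.

So assume $h<20\log M$. As $M\le nD$ and $20\log D\le h/2$, we have
$$n>e^{h/40},\qquad D\le e^{h/240},\qquad M\le2n.$$
Since $h\ge K_1\log2$, a large $K_1$ makes $h$, and therefore $n$, exceed any given absolute constant. We use this freely below. In particular $h\le n$. Hence $\lambda\le6n$, and $\Delta=\lambda-n$ satisfies $h\le\Delta\le D+4h$.

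*Choice of positions.* Let $G_i=\{j\ne i: b_{ji}\le4D\}$. By (2), $|G_i|\ge3n/4-1\ge n/2$. The deficits $\sigma_i=\lambda-r_i(A^0)$ are positive and, by (2), sum to at most $n\Delta$. Put $m_i=\lceil\sigma_i/(D\Delta)\rceil$. Then
$$\sum_i(m_i-1)\le\frac nD,\qquad\sum_im_i\le2n,\qquad m_i\le1+\frac{3n}h\le\frac n8.\tag{4}$$

Choose sets $S_i\subseteq G_i$ of size $m_i$, one after another, subject to two rules:

- no index belongs to more than eight sets;
- $j\in S_i$ and $i\in S_j$ never hold together.

At each step the rules exclude at most $n/4+8$ indices, so the choice is possible.

*The perturbation.* Put $\Theta=h/30$. For $\theta\in[0,\Theta]^n$ let
$$t_{ij}=\theta_i\Big(\mathbf 1_{j\in S_i}-\frac{m_i}{|G_i|}\mathbf 1_{j\in G_i}\Big),\qquad T_{ij}=t_{ij}-t_{ji},\qquad A=A^0+\widehat T.$$
As $\sum_jt_{ij}=0$, the row sums of $T$ are $d_i=-\sum_jt_{ji}\in[-8\Theta,4\Theta]$. Thus $|\widehat T_{ij}-T_{ij}|\le12\Theta/n$.

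*The face $\theta_i=0$.* Put $x_j=2\Theta(m_j-1)/n$. By (4), $0\le x_j\le1$ and $\sum_jx_j\le2\Theta/D$. We have
$$\widehat T_{ij}\le14\Theta/n+x_j\mathbf 1_{i\in G_j},$$
and $b_{ij}\le4D$ when $i\in G_j$. Since $e^x\le1+2x$ on $[0,1]$,
$$r_i(A)\le e^{14\Theta/n}\Big(M+8D\sum_jx_j\Big)\le e^{14\Theta/n}(M+16\Theta)\le Me^{30\Theta/n}=\lambda.$$

*The face $\theta_i=\Theta$.* Put $y=(2m_i+12)\Theta/n$, so that $y\le\Theta/2$ and $My\le m_ih$. At most eight indices $j$ have $i\in S_j$, and for these $b_{ij}\le4D$. For all other $j$ we have $\widehat T_{ij}\ge-y$. For $j\in S_i$ we even have $\widehat T_{ij}\ge\Theta-y\ge\Theta/2$, and $b_{ij}\ge1/(4D)$. Therefore
$$r_i(A)-r_i(A^0)\ge m_i\Big(\frac{e^{h/60}-1}{4D}-h-32D\Big).$$
Because $D^3\le e^{h/80}$, for large $h$ the bracket is at least $D(D+4h)\ge D\Delta$. The right side is then at least $\sigma_i$, so $r_i(A)\ge\lambda$.

The Poincaré–Miranda theorem completes the proof. ∎

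Very near consistency, the effect of a perturbation is essentially quadratic, and each changed comparison raises its two rows almost equally. Odd cycles allow us to separate these effects.

**Lemma 8.** *For every $\Delta^*>0$ there is $\varepsilon>0$ with the following property. If $n\ge5$, $0<\Delta\le\Delta^*$ and $n\max_ig_i\le\varepsilon\Delta$, then $(u,v)$ is attainable at $n+\Delta$.*

*Proof.* Let $\varepsilon=\rho^8$, where $\rho\in(0,1/2]$ will be chosen at the end. All constants in $O(\cdot)$ depend only on $\Delta^*$.

Put $f(x)=e^x-1-x$. For $A\in\mathcal A(g)$ we have $r_i(A)=n+ng_i+\sum_jf(a_{ij})$. So we must solve
$$\sum_jf(a_{ij})=q_i,\qquad\text{where } q_i=\Delta-ng_i.\tag{5}$$
The hypothesis and $\sum_ig_i=0$ give
$$|g_i|\le\varepsilon\Delta,\qquad\sum_i|g_i|\le2\varepsilon\Delta,\qquad q_i\ge\max\{\Delta/2,\ n|g_i|\}.\tag{6}$$
For $t\in[-\rho,\rho]^n$ we define a skew-symmetric matrix $X$, depending continuously on $t$, by two groups of entries. Entries not fixed by these groups or by skew-symmetry are zero.

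*Odd cycles.* Since $n\ge5$, there is a permutation $\pi$ all of whose cycles have length 3, 5 or 7. Call $\pi(i)$ and $\pi^{-1}(i)$ the neighbors of $i$. Define $\tau>0$ by $2\cosh\tau-2=\Delta$, so that $\tau\le\sqrt\Delta$. Let $z$ solve
$$z_i+e^{-\tau}z_{\pi^{-1}(i)}=\frac{\Delta\,t_i}{\tau(e^\tau-1)}.$$
If $R$ is the cyclic shift of odd order $\ell$ and $0<c\le1$, then $(I+cR)^{-1}=(1+c^\ell)^{-1}\sum_{k=0}^{\ell-1}(-cR)^k$. Also $\Delta\le\tau(e^\tau-1)$. Hence $z$ is unique and $|z_i|\le7\rho$.

Set $X_{i,\pi(i)}=\tau(1+z_i)$. Taylor's formula gives
$$f(X_{i,\pi(i)})+f(X_{i,\pi^{-1}(i)})=\Delta(1+t_i)+O(\rho^2\Delta).$$

*Stars.* Let $k_i=\lfloor n|g_i|/(\rho^4\Delta)\rfloor$, which vanishes when $g_i\ge0$. Then
$$q_i=\Delta+k_i\rho^4\Delta+O(\rho^4\Delta),\qquad\sum_ik_i\le2\rho^4n.$$
Call $i$ a center if $k_i>0$. Since $5\sum_ik_i\le n$, we can choose pairwise disjoint sets $S_1^+,S_1^-,\dots,S_n^+,S_n^-$, with $|S_i^\pm|=k_i$, which avoid all centers and their neighbors. Set $X_{ij}=\pm s_i$ for $j\in S_i^\pm$, where $s_i>0$ is given by
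$$2\cosh s_i-2=\rho^4\Delta(1+t_i).$$
Thus $s_i=O(\rho^2\sqrt\Delta)$.

Each index lies in at most one of these sets. Writing $d_i$ for the row sums of $X$, we obtain
$$\sum_jf(X_{ij})=q_i\big(1+t_i+O(\rho^2)\big),\qquad\sum_jX_{ij}^2=O(q_i),\qquad d_i=O(\rho\sqrt\Delta).\tag{7}$$

*Restoring the row sums.* Let $p$ solve
$$(n-2)p_i+p_{\pi(i)}+p_{\pi^{-1}(i)}=-d_i.$$
For $n\ge5$ this system is strictly diagonally dominant, and $\max|p_i|\le\max|d_i|/(n-4)$. Summing the equations shows that $\sum_ip_i=0$.

Let $Y_{ij}=0$ for neighbors and $Y_{ij}=p_i-p_j$ otherwise. Then $Y$ has row sums $-d_i$, and $Y_{ij}=O(\rho\sqrt\Delta/n)$. With $Z_{ij}=g_i-g_j$, the matrix $A=X+Y+Z$ belongs to $\mathcal A(g)$.

*The error.* All entries of $X,Y,Z$ are $O(1)$, and on bounded sets $f(x+y)-f(x)=O(|xy|+y^2)$. Since $Y$ vanishes on the cycles,
$$\sum_j|X_{ij}Y_{ij}|=O(\rho^3\Delta),\qquad\sum_jY_{ij}^2=O(\rho^2\Delta).$$
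By (6), $\sum_jZ_{ij}^2=ng_i^2+\sum_jg_j^2=O(\rho^8q_i)$. The Cauchy–Schwarz inequality then gives $\sum_j|X_{ij}Z_{ij}|=O(\rho^4q_i)$. Together with (7), these estimates yield
$$\sum_jf(a_{ij})-q_i=q_i\big(t_i+O(\rho^2)\big).$$
For small enough $\rho$ the right side is negative at $t_i=-\rho$ and positive at $t_i=\rho$. The Poincaré–Miranda theorem gives a solution of (5). ∎

*Proof of Theorem 5.* Part 2 is Lemma 6. For part 3, let
$$\Delta^*=\sup_{n\ge5}\big((n+1)3^{K_1/n}-n\big)<\infty.$$
Take $\varepsilon$ from Lemma 8 and put $K=\max\{2K_1,2/\varepsilon\}$. Write $\delta=L-n\ge0$ and $\Delta=\lambda-n$, and suppose $\lambda\ge L(1+\delta)^{K/n}$.

If $\delta\ge1$, then $(1+\delta)^2\ge2+\delta$ and Lemma 7 applies. It also applies if $\delta<1$ and $\Delta\ge\Delta^*$. In the remaining case $\delta<1$ and $\Delta<\Delta^*$, and by (3),
$$\Delta\ge K\log(1+\delta)\ge K\delta/2\ge\varepsilon^{-1}\,n\max_ig_i.$$
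If $\Delta>0$, Lemma 8 applies. If $\Delta=0$, then $g=0$ and $A=0$ is a solution. ∎

### 3.3. What Saaty's index measures

For $n\ge5$, let $\lambda^*(u,v)$ be the least eigenvalue at which $(u,v)$ is attainable. It exists by Theorem 5 and compactness.

**Corollary 9.** *For every $n\ge5$ and all priority vectors $u,v$,*
$$\tfrac12\log\mathit{compcol}(u,v)\ \le\ \log\frac{\lambda^*(u,v)}n\ \le\ (K+1)\log\mathit{compcol}(u,v).$$
*For pairs with $\mathit{compcol}(u,v)\le c$, the least attainable Saaty index is*
$$\frac{L-n}{n-1}+O\Big(\frac{\log n}n\Big),$$
*where the implied constant depends only on $c$.*

*Proof.* Bernoulli's inequality gives $(1+L-n)^{1/n}\le L/n$. Hence $L/n\le\lambda^*/n\le(L/n)^{K+1}$, and (3) gives the first claim. If $\mathit{compcol}\le c$, then $L\le cn$, so $0\le\lambda^*-L\le L(L^{4/(n-4)}-1)=O(\log n)$. ∎

So the principal eigenvalue guarantees $\mathit{comp}\le\mathit{compcol}\le(\lambda_{max}/n)^2$ for the EVM and GMM vectors. Apart from the value of the exponent, it guarantees nothing else about them: for $n\ge5$, every pair with $\mathit{compcol}\le(\lambda/n)^{1/(K+1)}$ occurs at $\lambda$.

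**Remark 10.** (a) The assumption $n\ge5$ is necessary. Both $g$ and $\lambda_{max}$ are unchanged by the rescaling $c_{ij}\mapsto c_{ij}d_i/d_j$ with $d_i>0$. For $n=4$ they are therefore smooth functions of three parameters, while $(g,\lambda)$ ranges over a space of dimension four. By Fubini's theorem, for almost every $g$ the attainable eigenvalues form a null set.

(b) The error $O(\log n/n)$ has the right order, and the exponent $K/n$ cannot be replaced by $o(1/n)$. Take $u,v$ with $u_1/v_1=n\,u_j/v_j$ for all $j\ge2$. By (3), $L\le2n-1$.

Suppose $A$ solves the equations of Lemma 3, and put $s_j=e^{a_{j1}}$ for $j\ge2$. These numbers have geometric mean $n$. One of them is at most 1, because $\sum_j1/s_j=\lambda-1\ge n-1$. With $f$ as in Lemma 8,
$$\sum_{j\ge2}\frac{s_j}n=n-1+\sum_{j\ge2}f\Big(\log\frac{s_j}n\Big)\ge n-1+f(-\log n)\ge n-2+\log n.$$
Now (2) gives $\lambda\ge2n-2+\log n\ge L+\log n-1$.

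(c) Contrary to a remark in [10], inconsistency does not force the two vectors to differ. For $u=v$ we have $L=n$, and every $\lambda\ge n$ occurs. This special case is also clear from circulant matrices.

### 3.4. The largest distance between rankings

The worst case can be located exactly. For $\lambda>n$ define
$$\Phi_n(\lambda)=\max\{\mathit{compmax}(w_{ev},w_{gm}):\ C\text{ is a PC matrix of order }n,\ \lambda_{max}=\lambda\}.$$
By Lemma 3 it suffices to consider PC matrices with all row sums equal to $\lambda$. They form a compact set which contains a circulant matrix, so the maximum exists.

Let $C_n(x,y,z)$ be the PC matrix with $c_{12}=x$, $c_{23}=y$, $c_{31}=z$ and with ones outside its leading $3\times3$ block.

**Theorem 11.** *For every $n\ge4$ and $\lambda>n$, the value $\Phi_n(\lambda)$ is attained by a matrix $C_n(x,y,z)$. Explicitly,*
$$\Phi_n(\lambda)=\max\ \frac{w_1}{w_2}\Big(\frac{yz}{x^2}\Big)^{1/n},$$
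*where the maximum is over the positive solutions of*
$$\begin{aligned}
\lambda(w_1-1)&=(x-1)w_2+(z^{-1}-1)w_3,\\
\lambda(w_2-1)&=(y-1)w_3+(x^{-1}-1)w_1,\\
\lambda(w_3-1)&=(z-1)w_1+(y^{-1}-1)w_2,\\
w_1+w_2+w_3&=\lambda-n+3.
\end{aligned}\tag{8}$$
*Moreover, with $\mathit{CI}=(\lambda-n)/(n-1)$ and $Q=(1+\mathit{CI})\big(1+(n-1)\mathit{CI}\big)$,*
$$\lambda^{-4/n}\,Q\le\Phi_n(\lambda)\le Q^{1-1/n}.\tag{9}$$

*Proof.* By symmetry we may maximize $\beta_{12}$ over PC matrices $B$ with all row sums equal to $\lambda$. Put $b=b_{12}$, and for $j\in J=\{3,\dots,n\}$ put
$$\xi_j=b_{1j},\qquad\eta_j=b_{2j},\qquad R_j=\lambda-1/\xi_j-1/\eta_j.$$
Then
$$n\log\beta_{12}=-2\log b+\sum_{j\in J}\log\frac{\eta_j}{\xi_j}.\tag{10}$$

*Step 1: eliminating the other entries.* The numbers $R_j$ are the row sums of the principal submatrix on $J$. They satisfy $\sum_j1/R_j\le1$, the inequality behind the harmonic index of Stein and Mizzi [16]. Indeed, pairing the terms $(j,k)$ and $(k,j)$ gives
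$$\sum_j\frac1{R_j}=\sum_{j,k}\frac{b_{jk}}{R_j^2}\ge\Big(\sum_j\frac1{R_j}\Big)^2.$$
Thus $\xi_j,\eta_j,R_j>0$ and
$$\sum_j\xi_j=\lambda-1-b,\qquad\sum_j\eta_j=\lambda-1-\frac1b,\qquad\sum_j\frac1{R_j}\le1.\tag{11}$$

Fix any $b>0$ for which these conditions can be met, and maximize the right side of (10) subject to them alone. The feasible set is compact, since on it $R_j\ge1$ and $1/\lambda\le\xi_j,\eta_j\le\lambda$.

At a maximizer the last constraint is an equality. Otherwise both changes $(\xi_3\pm\epsilon,\xi_4\mp\epsilon)$ would be feasible for small $\epsilon$, and one would increase the objective, by strict convexity of $-\log$.

Setting $b_{jk}=R_j/R_k$ for $j,k\in J$ therefore extends the maximizer to a PC matrix with all row sums $\lambda$. Two conclusions follow. Every feasible point of (11) has objective value at most $n\log\Phi_n(\lambda)$. Also, for a suitable $b$, the matrix just built attains $\Phi_n(\lambda)$. Fix this $b$ and this maximizer.

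*Step 2: all pairs $(\xi_j,\eta_j)$, except at most one, coincide.* Assume that they are not all equal.

The gradients of the three constraints are then linearly independent. For otherwise $\xi_jR_j$ and $\eta_jR_j$ would not depend on $j$, and the identity $R_j+1/\xi_j+1/\eta_j=\lambda$ would make all pairs equal.

Hence the first- and second-order necessary conditions for a maximum hold [14, Theorems 12.1 and 12.5]. They provide $\alpha_1,\alpha_2\in\mathbb R$ and $\gamma\ge0$ such that each pair is a critical point of
$$\ell(\xi,\eta)=\log\frac\eta\xi+\alpha_1\xi-\alpha_2\eta-\frac\gamma R,\qquad R=\lambda-\frac1\xi-\frac1\eta.$$
They also say that the Hessian of $\sum_j\ell(\xi_j,\eta_j)$ is negative semidefinite on the directions tangent to all three constraints.

Writing $\varphi=\gamma/R^2$, we have
$$\ell_\xi=\alpha_1-\frac1\xi+\frac\varphi{\xi^2},\qquad\ell_\eta=\frac1\eta+\frac\varphi{\eta^2}-\alpha_2.$$
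If $\gamma=0$, there is at most one critical point. So $\gamma>0$, and clearly $\alpha_2>0$. The curve $\ell_\eta=0$ is given by
$$\eta(\varphi)=\frac{1+\sqrt{1+4\alpha_2\varphi}}{2\alpha_2},\qquad\frac1\xi=s(\varphi)=\lambda-\sqrt{\frac\gamma\varphi}-\frac1{\eta(\varphi)}.$$
The function $\eta(\varphi)$ is positive, increasing and concave, so $1/\eta(\varphi)$ is decreasing and convex. Hence $s(\varphi)$ is concave, has positive derivative, and maps $(0,\infty)$ onto $(-\infty,\lambda)$. Its inverse $\varphi(s)$ is positive, increasing and convex.

Along the curve,
$$\ell_\xi=\psi(s)=\alpha_1-s+s^2\varphi(s),\qquad0<s<\lambda,$$
and $\psi''>0$. Thus $\ell$ has at most two critical points. By our assumption both occur among the pairs. They correspond to zeros $s_-<s_+$ of $\psi$, and $\psi'(s_-)<0$.

Suppose two indices $j,k$ correspond to $s_-$. Let $\zeta=(1,d\eta/d\xi)$ be the tangent to the curve at that point. Since $\ell_\eta$ vanishes along the curve,
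$$\zeta^T(\nabla^2\ell)\,\zeta=\frac d{d\xi}\psi(1/\xi)=-s_-^2\,\psi'(s_-)>0.$$
Moving pair $j$ in direction $\zeta$ and pair $k$ in direction $-\zeta$ is tangent to all three constraints. This contradicts the second-order condition. So just one index corresponds to $s_-$.

*Step 3: the form of the matrix.* Relabel $J$ so that the pairs with $j\ge4$ coincide. Then columns $4,\dots,n$ of $B$ are identical. The rescaling $c_{ij}=b_{ij}b_{j4}/b_{i4}$ preserves $\lambda$ and $\beta_{12}$, and produces a matrix $C_n(x,y,z)$.

The principal eigenvector of such a matrix is proportional to $(w_1,w_2,w_3,1,\dots,1)$, and the eigenvalue equations are exactly (8). The ratio of its first two GMM weights is $(x^2/(yz))^{1/n}$. This proves the formula for $\Phi_n(\lambda)$.

*Step 4: the estimates.* Put $\mu=(\lambda-1)/(n-1)$ and $\nu=\lambda-n+1$, so that $Q=\mu\nu$. For any $B$ with row sums $\lambda$, the inequality of means and (2) give
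$$\beta_{12}^n=\prod_{j\ne2}b_{2j}\prod_{j\ne1}b_{j1}\le\mu^{n-1}\nu^{n-1}.$$

For the lower bound take $b=1/\mu$, all $\eta_j=\mu$, and $\xi_j=1/\nu$ for $j\ge4$. Determine $\xi_3$ from the first equation of (11), which gives $1\le\xi_3\le\lambda$. Every $R_j$ is at least $n-2$, so the point is feasible. By Step 1,
$$\Phi_n(\lambda)^n\ge\mu^n\nu^{n-3}/\xi_3\ge Q^n\lambda^{-4}.\qquad∎$$

The same function gives the exact upper boundary for the Manhattan distance as a function of Saaty's index, which was explored by simulation in [10].

**Corollary 12.** *Let $n\ge4$, $\lambda>n$ and $\Phi=\Phi_n(\lambda)$. Over all PC matrices of order $n$ with $\lambda_{max}=\lambda$,*
$$\sup\mathit{MD}(w_{ev},w_{gm})=2\,\frac{\sqrt\Phi-1}{\sqrt\Phi+1},\qquad\sup\mathit{ChD}(w_{ev},w_{gm})=\frac{\sqrt\Phi-1}{\sqrt\Phi+1}.$$
*If one method prefers an alternative to another by a ratio greater than $\Phi$, the other method orders them in the same way. No smaller threshold has this property.*

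*Proof.* We may assume $\Phi>1$. The upper bound is a known comparison between total variation and Hilbert's projective metric [1], whose short proof we include.

Write $u=w_{ev}$ and $v=w_{gm}$. The ratios $u_i/v_i$ lie in an interval $[c,c\Phi]$ and have $v$-weighted mean 1. Bounding $|t-1|$ by its chord on that interval gives
$$\mathit{MD}(u,v)\le\frac{2(1-c)(c\Phi-1)}{c(\Phi-1)}\le\frac{2(\sqrt\Phi-1)^2}{\Phi-1}=2\,\frac{\sqrt\Phi-1}{\sqrt\Phi+1}.$$
Also $\mathit{ChD}\le\mathit{MD}/2$, because the entries of $u-v$ sum to zero. The claim about the order follows from $\Phi^{-1}\le\beta_{ij}\le\Phi$.

By Lemma 3 we may keep an extremal $g$, with $\beta_{12}=\Phi$, and choose either one of $u,v$ freely. If $v$ tends to $(1,\sqrt\Phi,0,\dots,0)/(1+\sqrt\Phi)$, then $u$ tends to $(\sqrt\Phi,1,0,\dots,0)/(1+\sqrt\Phi)$. This gives both suprema. Finally, $v_2/v_1<\Phi$ forces $u_1>u_2$, and $u_1/u_2<\Phi$ forces $v_2>v_1$. So the threshold cannot be lowered for either method. ∎

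## 4. Numerical example

A large disagreement can arise within the usual rules of AHP. Take $n=9$ and the consistent matrix induced by $(1,2,2,1,\dots,1)$. Replace $c_{13}=1/2$ by $9$, and $c_{31}=2$ by $1/9$. All entries lie on Saaty's scale.

This matrix is a rescaling of $C_9(1,1,1/18)$. Eliminating $w_1,w_2,w_3$ from (8) gives $\lambda^2(\lambda-9)=2023/18$, so $\lambda\approx10.101$ and $\mathit{CI}\approx0.138$. With the customary random index $1.45$, the consistency ratio is about $0.095$, and the matrix passes the ten percent test. Its priorities are as follows.

| Alternative | 1 | 2 | 3 | each of 4–9 |
|---|---|---|---|---|
| EVM | 0.195 | 0.168 | 0.132 | 0.084 |
| GMM | 0.127 | 0.185 | 0.134 | 0.092 |

The EVM winner is only third under GMM, and $\mathit{compmax}\approx1.68$. The closed bound in (9) is about $2.17$ for this matrix, while the bound $(1-\mathit{KI})^{-2}$ of [10] equals $324$.

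## 5. Summary

For five or more alternatives, the convex program (1) describes the pairs of vectors that EVM and GMM can return, up to a factor $(1+L-n)^{K/n}$ in the eigenvalue. The constant $K$ produced by the proof is large, and we have not tried to optimize it. For four or more alternatives, the largest ratio discrepancy is caused by the judgments within a single triad. Its exact value is a maximum over the system (8), whose size does not grow with $n$.

The two theorems show what Saaty's test does and does not ensure. A bound on $\mathit{CI}$ limits the average disagreement, measured by $\mathit{compcol}$, independently of $n$. It does not do so for individual alternatives. By (9), for a fixed $\mathit{CI}>0$ and unrestricted entries, the worst ratio discrepancy is asymptotic to $n\,\mathit{CI}(1+\mathit{CI})$, and the worst Manhattan distance tends to its largest possible value, 2. Koczkodaj and Szwarc [9] observed that $\mathit{CI}$ tolerates large local errors in large matrices, and these results quantify the effect on the choice of method. To keep the two methods within a fixed factor of each other for all accepted matrices, a threshold on $\mathit{CI}$ of order at most $1/n$ is both necessary and sufficient. The corresponding questions for matrices restricted to a bounded scale, such as the 1–9 scale of [12], are not settled here.

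## Literature

[1] S. N. Cohen, E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv preprint, 2023.

[2] G. Crawford, C. Williams. A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29 (1985), 387–405.

[3] L. Csató. Right-left asymmetry of the eigenvector method: A simulation study. *European Journal of Operational Research* 313 (2024), 708–717.

[4] S. Furtado, C. R. Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. *Applied Mathematics and Computation* 480 (2024), 128913.

[5] S. Furtado, C. R. Johnson. Existence of reciprocal matrices with specified orders for the right and inverse left Perron eigenvectors. arXiv:2605.16267, 2026.

[6] C. Genest, L.-P. Rivest. A statistical look at Saaty's method of estimating pairwise preferences expressed on a ratio scale. *Journal of Mathematical Psychology* 38 (1994), 477–496.

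[7] M. W. Herman, W. W. Koczkodaj. A Monte Carlo study of pairwise comparison. *Information Processing Letters* 57 (1996), 25–29.

[8] W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling* 18 (1993), 79–84.

[9] W. W. Koczkodaj, R. Szwarc. On axiomatization of inconsistency indicators for pairwise comparisons. *Fundamenta Informaticae* 132 (2014), 485–500.

[10] K. Kułakowski, J. Mazurek, M. Strada. On the similarity between ranking vectors in the pairwise comparison method. arXiv:2010.04778, 2020.

[11] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104 (1997), 545–550.

[12] T. L. Saaty. *The Analytic Hierarchy Process*. McGraw-Hill, 1980.

[13] J. Mazurek, K. Kułakowski, S. Ernst, M. Strada. Some notes on the similarity of priority vectors derived by the eigenvalue method and the geometric mean method. arXiv:2203.06221, 2022.

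[14] J. Nocedal, S. J. Wright. *Numerical Optimization*, 2nd edition. Springer, 2006.

[15] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15 (1977), 234–281.

[16] W. E. Stein, P. J. Mizzi. The harmonic consistency index for the analytic hierarchy process. *European Journal of Operational Research* 177 (2007), 488–497.

[17] N. M. Tran. Pairwise ranking: Choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications* 438 (2013), 1012–1024.
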